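\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\bfe}{\mathbf{e}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lm}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Quantizer Scheduling and Controller Synthesis with Out-of-Order Packets:\\ LQG Optimality to Within a Delay-Independent Number of Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor that switches between coarse, fast quantizers and fine, slow ones produces packets that overtake each other. We consider a finite-horizon, partially observed Linear-Quadratic-Gaussian (LQG) system with $n$ states, $p$ outputs and $M$ priced quantizers, whose packets arrive without loss after known delays. No structure is imposed on the encoder, the selection rule or the controller. We show that the cost of every deterministic policy is matched by a dithered binary quantizer with linear error feedback, the classical Riccati gain, and a schedule drawn offline, provided that a variable-length header is delivered with the smallest delay. The header adds on average at most $p\log_2(20\sqrt n)+\log_2(2M)$ bits per step, whatever the delays, the packet sizes, the horizon and the system matrices. When header bits are priced, Riccati recursions and a mixed-integer linear program give the optimal cost to within the price of that many bits. When all links are priced per bit, the program has a closed form, and the gap is $p\log_2(7\sqrt n)+1$ bits per step on the fastest link, for any number of links.
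\end{abstract}

\section{Introduction}

In a networked control system, resolution and speed compete for the same resources. A finely quantized measurement takes longer to deliver than a coarse one, and both have a price. The designer must decide how many bits to buy, at which delays, and what those bits should describe.

Maity and Tsiotras \cite{MT19}, extending their work in \cite{MT22}, posed this question for a partially observed LQG system with a menu of priced and delayed quantizers. They observed that packets then arrive out of order. They solved the problem under three restrictions: the partitions are given, only the current innovation is quantized, and the selector does not see the unquantized measurements. Under these restrictions an offline schedule is optimal. However, each quantization error is then propagated by the powers of the system matrix and is never corrected. Their work leaves open what can be achieved without the restrictions.

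The unrestricted problem has mostly been studied for a single link. Structural results appear in \cite{BM97,TSM04,Y14}. Without delay, directed information gives a lower bound on the rate that is computed by a semidefinite program \cite{TEM18}, and dithered quantizers meet it to within a constant number of bits per dimension \cite{SDO11,T16}; see also \cite{KH19} and, for nonlinear plants, \cite{ACK26}. The work in \cite{BDSO} gives lower bounds for random delays, and both upper and lower bounds for a constant delay. Coding delays are treated in \cite{MI11} and packet drops in \cite{KKKH}.

Less is known when several delays are offered. In \cite{MMHJB} the links are priced by delay but carry unquantized data. The theory of speed--accuracy trade-offs in \cite{NLSD} analyzes a fast and a slow layer that act on separate disturbances. The recent work \cite{LTK26} gives lower bounds for several encoders and notes that they need not be tight. We know of no earlier converse and code that agree to within a constant when packets overtake each other.

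The difficulty is that a packet must be useful both before and after the arrival of each packet that it overtakes. The usual method replaces every packet by a linear observation in independent Gaussian noise. In Section~\ref{S:example} we show that this can waste an unbounded number of bits, already with two packets.

\paragraph{Contributions}
We solve the unrestricted problem up to a number of bits that does not depend on the delays. The extra bits form a variable-length header, and the sensor and the controller share a dither.

We introduce \emph{digit policies}, which write each corrected innovation in binary and feed every digit back into later samples according to the time at which it will arrive. Theorem~\ref{T:universal} shows that a digit policy with an offline, possibly randomized, schedule matches the cost of any deterministic policy, including one that selects its quantizers from the measurements. On average it uses at most
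\begin{equation}\label{E:c}
c=p\log_2(20\sqrt n)+\log_2(2M)
\end{equation}
extra header bits per step, delivered with the smallest delay. When header bits are priced, Theorem~\ref{T:milp} computes the optimal cost, and a policy, to within the price of $c$ bits per step. For a prescribed pattern of packets (Theorem~\ref{T:fixed}) and for links priced per bit (Theorem~\ref{T:tariff}), no separate header link is needed and $c$ improves to
\begin{equation}\label{E:c0}
c_0=p\log_2(7\sqrt n)+1 .
\end{equation}

Several ingredients are classical: entropy-coded dithering \cite{ZF92}, embedded predictive coding \cite{G80}, the rearrangement of refinement layers among packets \cite{EKT14}, and the use of bit levels to approximate Gaussian problems \cite{ADT11}. The conflict between a fast packet and the one it overtakes resembles Kaspi's problem \cite{K94}. The new steps are the feedback that depends on each digit's arrival time, and a matrix inequality (Lemma~\ref{L:pivot}) showing that the losses do not accumulate over the arrival times. The potential used to prove that inequality is modeled on Glimm's interaction functional \cite{G65}.

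Section~\ref{S:prel} collects background and Section~\ref{S:prob} states the problem. Section~\ref{S:sol} contains the main results, Section~\ref{S:special} the two special cases, and Section~\ref{S:example} the example. Section~\ref{S:concl} concludes.

\section{Preliminaries}\label{S:prel}

Logarithms are to base $2$. Entropy, differential entropy and mutual information are denoted by $\Ent$, $\ent$ and $\MI$. The $k$-th unit vector is $\bfe_k$, and $w^{k}=(w_1,\dots,w_k)$.

\medskip\noindent\textit{Fact 1} \cite{CT06}: A real random variable satisfies $\ent(X)\le\frac12\log(2\pi e\,\E X^2)$. Every prefix-free code for a discrete $X$ has expected length at least $\Ent(X)$, and some such code has expected length at most $\Ent(X)+1$.

\medskip\noindent\textit{Fact 2} (Hall \cite{H35}): Suppose that each of finitely many items has a set of eligible slots, and that any $r$ items have together at least $r$ eligible slots. Then the items can be placed in distinct eligible slots.

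\medskip
For $K\times K$ matrices $\Omega\succ0$ and $\Sigma\succeq0$, define the \emph{pivots}
\begin{align}
\gamma_k(\Omega)&=\min\{g\T\Omega g:\ g_k=1,\ g_i=0\text{ for }i<k\},\label{E:gamma}\\
\delta_k(\Sigma)&=\min\{f\T\Sigma f:\ f_k=1,\ f_i=0\text{ for }i>k\}.\label{E:delta}
\end{align}
If $\Omega=\Lambda\T\Lambda$ with $\Lambda$ lower triangular, then $\gamma_k(\Omega)=\Lambda_{kk}^2$. Indeed, the first $k$ entries of $\Lambda g$ are $0,\dots,0,\Lambda_{kk}$, and the others can be made zero.

We call $\mathcal B\subseteq\R^q_+$ \emph{upward closed} if $\mathcal B+\R_+^q\subseteq\mathcal B$.

\begin{lm}\label{L:sep}
Let $\mathcal B\subseteq\R_+^q$ be nonempty, closed, convex and upward closed. If $\inf_{x\in\mathcal B}a\T x\le a\T x^*$ for every $a$ with positive entries, then $x^*\in\mathcal B$.
\end{lm}
\begin{proof}
Otherwise some $a$ satisfies $\inf_{\mathcal B}a\T x>a\T x^*$, and $a\ge0$ because $\mathcal B$ is upward closed. Adding a small $\varepsilon>0$ to every entry of $a$ does not decrease the left side, so the strict inequality persists. This contradicts the hypothesis.
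\end{proof}

\section{Problem Formulation}\label{S:prob}

For $t=0,\dots,T-1$, consider the system
\begin{equation}
X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=CX_t+\nu_t,
\end{equation}
with $X_t\in\R^n$, $U_t\in\R^m$ and $Y_t\in\R^p$. The variables $X_0\sim\mathcal N(\bar x_0,\Sigma_x)$, $W_t\sim\mathcal N(0,\mathcal W)$ and $\nu_t\sim\mathcal N(0,\mathcal V)$ are independent. We assume that the Kalman innovations have nonsingular covariances, which holds if $\mathcal V\succ0$. No stability assumption is made. All matrices may depend on $t$, with no change in the proofs.

Quantizer $i\in\{1,\dots,M\}$ has $2^{\ell_i}$ levels, delay $d_i$ and price $\lambda_i\ge0$. Here $\ell_i$ and $d_i$ are nonnegative integers, and $d_1=\min_id_i$. The sensor and the controller may share a random seed $\omega$, independent of $X_0$ and the noises.

At time $t$, the sensor computes three outputs as arbitrary measurable functions of $Y_0,\dots,Y_t$, $U_0,\dots,U_{t-1}$ and $\omega$:
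\begin{enumerate}
\item a selection $\theta_t\in\{1,\dots,M\}$;
\item a packet $q_t\in\{0,1\}^{\ell_{\theta_t}}$;
\item a header $\eta_t$, which is a word of a binary prefix-free code that may depend on $t$ and $\omega$.
\end{enumerate}
The controller receives $(t,\theta_t,q_t)$ at time $t+d_{\theta_t}$, and $\eta_t$ at time $t+d_1$. The input $U_t$ is an arbitrary measurable function of $\omega$ and of everything received by time $t$. In particular, the controller may draw inferences from the absence of a packet.

These maps form a \emph{policy}. A policy is \emph{deterministic} if it does not use $\omega$. Its schedule $\Theta=(\theta_0,\dots,\theta_{T-1})$ is \emph{offline} if it depends only on $\omega$. The cost and the expected header length are
\begin{equation}
J=\E\Big[\sum_{t=0}^{T-1}\big(X_t\T Q_1X_t+U_t\T RU_t+\lambda_{\theta_t}\big)+X_T\T Q_2X_T\Big],\qquad \Len=\E\sum_{t=0}^{T-1}|\eta_t|,
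\end{equation}
where $Q_1,Q_2\succeq0$ and $R\succ0$. Policies with $\Len=0$ give the problem of \cite{MT19} with its three restrictions removed. We use $\Len$ to measure, in bits, the distance from optimality.

\section{Near-Optimal Control and Quantizer Selection}\label{S:sol}

We first reduce the problem to one of estimation and define the digit policies. We then extract a digit policy from an arbitrary policy, and finally optimize over digit policies.

\subsection{The Innovation Process}

Let $\varphi_t=A^t\bar x_0+\sum_{s<t}A^{t-1-s}BU_s$. The processes $X_t^o=X_t-\varphi_t$ and $Y_t^o=Y_t-C\varphi_t$ are Gaussian and do not depend on the policy. Whiten the innovations of $Y^o$ and list their coordinates in order of time. This gives a standard Gaussian vector
\[
w=(w_1,\dots,w_K),\qquad K=pT,
\]
whose coordinate $w_k$ becomes known to the sensor at time $s(k)=\lceil k/p\rceil-1$. By induction on $t$, the sensor's outputs at time $t$ are functions of $w^{p(t+1)}$ and $\omega$.

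Let $\sigma(t)=\max\{t-d_1,-1\}$, $k_t=p(\sigma(t)+1)$ and $k_{-1}=0$. The controller's information at time $t$ is a function of $w^{k_t}$ and $\omega$. Define the $n\times K$ matrix $\Psi_t$ by $\Psi_tw=\E[X^o_t\mid w^{k_t}]$. For $k\le k_t$ its $k$-th column is $\E[X_t^ow_k]$, and $W_t$ is independent of $w_k$. Hence
\begin{equation}\label{E:structure}
\Psi_t\bfe_k=0\quad(k>k_t),\qquad \Psi_{t+1}\bfe_k=A\Psi_t\bfe_k\quad(k\le k_t).
\end{equation}
The control Riccati recursion is $P_T=Q_2$ and
\[
G_t=R+B\T P_{t+1}B,\quad L_t=G_t^{-1}B\T P_{t+1}A,\quad P_t=Q_1+A\T P_{t+1}A-L_t\T G_tL_t .
\]
Set $F_t=G_t^{1/2}L_t\Psi_t$. The next proposition is a standard completion of squares.

\begin{pr}\label{P:reduce}
There is a constant $J_0$ such that every policy with $J<\infty$ satisfies
\begin{equation}\label{E:reduce}
J=J_0+D+\E\sum_t\lambda_{\theta_t},\qquad D=\sum_t\E\big\|F_tw+G_t^{1/2}(U_t+L_t\varphi_t)\big\|^2 .
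\end{equation}
\end{pr}
\begin{proof}
See Appendix~\ref{A:reduce}, where $J_0$ is given explicitly.
\end{proof}

Thus $J_0$ is the optimal control cost when $w^{k_t}$ is known exactly at time $t$, and $D$ is the excess due to communication.

\subsection{Digit Policies}

Fix the step $\Delta$ and the weights $v_j$ by
\begin{equation}\label{E:v}
\Delta^2=\frac{3}{4n},\qquad v_j=\Delta^24^{-j-1},\qquad\text{so that}\quad\sum_{j>r}v_j=\frac{4^{-r}}{16n}\quad(r=0,1,\dots).
\end{equation}
Each coordinate $k$ will produce binary digits indexed by $(k,j)$, $j\ge1$.

A \emph{plan} $\pi$ consists of a fixed schedule and a destination for every digit. Digit $(k,j)$ is placed in a packet sent at some time $s\ge s(k)$, or in the header of time $s(k)$, or is not sent. The packet of time $s$ holds at most $\ell_{\theta_s}$ digits. The number $|\pi|$ of digits placed in headers is finite. Let $a_{kj}$ be the arrival time of digit $(k,j)$, with $a_{kj}=T$ if it does not arrive by time $T-1$.

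A \emph{signature} for digit $(k,j)$ is a vector $g_{kj}\in\R^K$ whose first $k-1$ entries are $0$ and whose $k$-th entry is $1$. We let it depend only on $k$ and $a_{kj}$, so there are finitely many signatures. A plan and its signatures define a \emph{digit policy} as follows.

The seed supplies independent dithers $\zeta_k$, uniform on $[0,1)$. For $k=1,\dots,K$, at time $s(k)$, the sensor computes
\begin{equation}\label{E:encoder}
r_k=w_k-\sum_{i<k}\sum_{j\ge1}\epsilon_{ij}\,(g_{ij})_k,\qquad
\frac{r_k}{\Delta}+\zeta_k=b_{k0}+\sum_{j\ge1}b_{kj}2^{-j},\qquad
\epsilon_{kj}=\Delta2^{-j}\big(b_{kj}-\tfrac12\big).
\end{equation}
Here $b_{k0}\in\mathbb Z$ is the integer part and $b_{kj}\in\{0,1\}$ are the digits. The $p$ integer parts of each time step are entropy coded, given the dithers, and sent in the header. The digits are sent according to the plan.

Put $\hat r_k=\Delta(b_{k0}-\zeta_k+\frac12)$. Then $r_k=\hat r_k+\sum_j\epsilon_{kj}$, and therefore
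\begin{equation}\label{E:expansion}
w=\sum_k\hat r_k\bfe_k+\sum_{k,j}\epsilon_{kj}\,g_{kj}.
\end{equation}
The controller adds up the terms that it has received:
\begin{equation}\label{E:controller}
\hat w_t=\sum_{k\le k_t}\hat r_k\bfe_k+\sum_{(k,j):\,a_{kj}\le t}\epsilon_{kj}\,g_{kj},\qquad U_t=-L_t(\varphi_t+\Psi_t\hat w_t).
\end{equation}

A signature can hide a digit from the cost while that digit is in transit. In exchange it enlarges later residuals, and hence later headers. To quantify this exchange, take weights $\alpha_1,\dots,\alpha_K>0$ and define
\begin{equation}\label{E:beta}
\Omega_t=\operatorname{diag}(\alpha)+\sum_{\tau=0}^{t}F_\tau\T F_\tau,\qquad
\beta_k(a)=\gamma_k(\Omega_{a-1})-\alpha_k,\qquad
\mathcal C_\alpha(\pi)=\sum_{k,j}v_j\,\beta_k(a_{kj}),
\end{equation}
with $\Omega_{-1}=\operatorname{diag}(\alpha)$, and $\beta_k(a)=\beta_k(T)$ for $a>T$. The \emph{waiting cost} $\beta_k(a)$ is nonnegative and nondecreasing in $a$. A scalar $\alpha$ means that all weights are equal.

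\begin{lm}\label{L:digit}
For a digit policy, let $\varrho_k=\E r_k^2-1$. Then $D$ and $\varrho_k$ are nonnegative convex quadratic functions of the signatures, and
\begin{equation}\label{E:lagr}
\min_{\rm signatures}\Big\{D+\sum_k\alpha_k\varrho_k\Big\}=\mathcal C_\alpha(\pi).
\end{equation}
The minimum is attained when $g_{kj}$ attains \eqref{E:gamma} for $\Omega_{a_{kj}-1}$. Moreover, for any signatures,
\begin{equation}\label{E:length}
\Len\le c_0T+|\pi|+\frac12\sum_k\log\frac{1+\varrho_k}{2}.
\end{equation}
\end{lm}
\begin{proof}
Given $w$ and $\zeta_1,\dots,\zeta_{k-1}$, the number $r_k$ is fixed, so the fractional part of $r_k/\Delta+\zeta_k$ is uniform. Hence the $\epsilon_{kj}$ are mutually independent and independent of $w$, with mean zero and variance $v_j$. By \eqref{E:structure}, \eqref{E:expansion} and \eqref{E:controller}, we have $F_t(w-\hat w_t)=\sum_{a_{kj}>t}\epsilon_{kj}F_tg_{kj}$. Therefore
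\begin{equation}\label{E:quadr}
D=\sum_{k,j}v_j\sum_{t<a_{kj}}\|F_tg_{kj}\|^2,\qquad \varrho_k=\sum_{i<k}\sum_jv_j\,(g_{ij})_k^2 .
\end{equation}
It follows that $D+\sum_k\alpha_k\varrho_k=\sum_{k,j}v_j(g_{kj}\T\Omega_{a_{kj}-1}g_{kj}-\alpha_k)$, which proves \eqref{E:lagr}.

The density of $b_{k0}-\zeta_k$ at the point $b-\zeta$, for $b\in\mathbb Z$ and $\zeta\in[0,1)$, is $\mathsf P(b_{k0}=b\mid\zeta_k=\zeta)$. Thus $\Ent(b_{k0}\mid\zeta_k)=\ent(\hat r_k/\Delta)$. Since $r_k$ is independent of its own digits, $\E\hat r_k^2=1+\varrho_k+\Delta^2/12$. By Fact~1,
\[
\Ent(b_{k0}\mid\zeta_k)\le\frac12\log\Big(2\pi e\Big[\frac{4n}{3}(1+\varrho_k)+\frac1{12}\Big]\Big)\le\frac12\log\Big(\frac{17\pi e}{3}\,n\cdot\frac{1+\varrho_k}{2}\Big).
\]
Now $17\pi e/3<49$, and entropy coding adds at most one bit per time step. This gives \eqref{E:length}.
\end{proof}

\subsection{Implications of Delay}\label{S:delay}

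Fix an arbitrary deterministic policy with $J,\Len<\infty$, and let $Z=(\Theta,\eta_0,\dots,\eta_{T-1})$. By Fact~1,
\begin{equation}\label{E:HZ}
\Ent(Z)\le T\log M+\Len .
\end{equation}
Fix a value $z$ of positive probability. A subscript $z$ indicates conditioning on $Z=z$. Under this conditioning all arrival times are fixed. The vector $w$ has a bounded density and finite second moments, so the differential entropies below are finite.

Let $O_t$ be the collection of packets that have arrived by time $t$, and define
\begin{equation}
\kappa_k=\tfrac12\log(2\pi e)-\ent_z(w_k\mid w^{k-1}),\qquad
\iota_k(t)=\MI_z(w_k;O_t\mid w^{k-1}),\qquad \chi_k=\E_zw_k^2 .
\end{equation}
Thus $\kappa_k$ counts the bits about $w_k$ that $Z=z$ reveals, and $\iota_k(t)$ counts those that the packets deliver by time $t$. The function $\iota_k$ is nondecreasing. Let $D_z$ denote $D$ with $\E$ replaced by $\E_z$.

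\begin{lm}\label{L:cut}
Let $\mathcal K\subseteq\{1,\dots,K\}$, and let a time $\tau_k$ be given for each $k\in\mathcal K$. Let $\mathcal P$ be the collection of packets that, for some $k\in\mathcal K$, are sent no earlier than $s(k)$ and arrive no later than $\tau_k$. Then $\sum_{k\in\mathcal K}\iota_k(\tau_k)\le\Ent_z(\mathcal P)$.
\end{lm}
\begin{proof}
A packet of $O_{\tau_k}$ that is not in $\mathcal P$ was sent before $s(k)$, so it is a function of $w^{k-1}$. Hence $\iota_k(\tau_k)\le\MI_z(w_k;\mathcal P\mid w^{k-1})$. By the chain rule, these terms sum to at most $\MI_z(w;\mathcal P)\le\Ent_z(\mathcal P)$.
\end{proof}

The next inequality is the reason why the gap does not depend on the delays.

\begin{lm}\label{L:pivot}
For all positive weights $\alpha_k$ and all $K\times K$ matrices $\Sigma_0\succeq\Sigma_1\succeq\dots\succeq\Sigma_{T-1}\succeq0$,
\begin{equation}\label{E:pivot}
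\sum_{t=0}^{T-1}\sum_{k=1}^K\big[\gamma_k(\Omega_t)-\gamma_k(\Omega_{t-1})\big]\,\delta_k(\Sigma_t)\le4n\Big[\sum_k\alpha_k(\Sigma_0)_{kk}+\sum_t\tr(F_t\Sigma_tF_t\T)\Big].
\end{equation}
\end{lm}
\begin{proof}
See Appendix~\ref{A:pivot}.
\end{proof}

\begin{lm}\label{L:compare}
Suppose that, for all $t$ and all $k\le k_t$, a plan $\pi$ delivers by time $t$ every digit $(k,j)$ with $j\le\kappa_k+\iota_k(t)$. Then, for all positive weights,
\begin{equation}\label{E:compare}
\mathcal C_\alpha(\pi)\le D_z+\sum_k\alpha_k\chi_k .
\end{equation}
\end{lm}
\begin{proof}
Let $\tilde w_t=w-\E_z[w\mid O_t]$ and $\Sigma_t=\E_z\tilde w_t\tilde w_t\T$. These matrices are nonincreasing in $t$, and $(\Sigma_0)_{kk}\le\chi_k$. Given $Z=z$, the inputs $U_0,\dots,U_t$ are functions of $O_t$. Hence $D_z\ge\sum_t\tr(F_t\Sigma_tF_t\T)$.

For every $f$ admissible in \eqref{E:delta}, Fact~1 gives
\[
\ent_z(w_k\mid w^{k-1},O_t)=\ent_z(f\T\tilde w_t\mid w^{k-1},O_t)\le\tfrac12\log(2\pi e\,f\T\Sigma_tf).
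\]
Thus $\delta_k(\Sigma_t)\ge4^{-\kappa_k-\iota_k(t)}$. For $k\le k_t$, the hypothesis and \eqref{E:v} yield
\[
\sum_{j:\,a_{kj}>t}v_j\le\frac{4^{-\lfloor\kappa_k+\iota_k(t)\rfloor}}{16n}\le\frac{\delta_k(\Sigma_t)}{4n}.
\]
Writing each waiting cost as a telescoping sum, we have
\[
\mathcal C_\alpha(\pi)=\sum_{t,k}\big[\gamma_k(\Omega_t)-\gamma_k(\Omega_{t-1})\big]\sum_{j:\,a_{kj}>t}v_j .
\]
The brackets are nonnegative. They vanish for $k>k_t$, since both pivots then equal $\alpha_k$ by \eqref{E:structure}. Lemma~\ref{L:pivot} completes the proof.
\end{proof}

\begin{pr}\label{P:plan}
For each $z$ there is a plan $\pi_z$ that has the schedule recorded in $z$ and satisfies \eqref{E:compare} for all positive weights. Moreover,
\begin{equation}\label{E:hdigits}
\E|\pi_Z|\le\Len+T\log M+\tfrac32K .
\end{equation}
If $Z$ is constant, then $|\pi_Z|=0$.
\end{pr}
\begin{proof}
Place the first $x_k=\lceil\max\{\kappa_k,0\}\rceil$ digits of coordinate $k$ in the header. They have arrived by time $t$ whenever $k\le k_t$. For each integer $1\le j\le\iota_k(T-1)$, give digit $(k,x_k+j)$ the deadline $\min\{t:\iota_k(t)\ge j\}$. Regard a packet of $\ell$ bits as $\ell$ slots. A slot is eligible for this digit if its packet is sent no earlier than $s(k)$ and arrives by the deadline.

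Take any set of these digits. Let $\mathcal K$ be the set of coordinates that occur in it, and let $\tau_k$ be its latest deadline for coordinate $k$. The set has at most $\sum_{k\in\mathcal K}\iota_k(\tau_k)$ members. Its eligible slots are those of the collection $\mathcal P$ in Lemma~\ref{L:cut}, and there are at least $\Ent_z(\mathcal P)$ of them. By Lemma~\ref{L:cut} and Fact~2, all deadlines can be met. The remaining digits are not sent. Lemma~\ref{L:compare} now gives \eqref{E:compare}.

Fact~1 gives $\kappa_k\ge-\frac12\log\chi_k$, so $x_k\le\kappa_k+\frac12\log(1+\chi_k)+1$. Averaging over $z$, we have $\E\chi_k=1$ and
\[
\E\sum_k\kappa_k=\ent(w)-\ent(w\mid Z)\le\Ent(Z).
\]
Jensen's inequality and \eqref{E:HZ} give \eqref{E:hdigits}. If $Z$ is constant, then every $\kappa_k$ is zero.
\end{proof}

\subsection{Control and Quantization Policy}

\begin{thm}[Offline digit policies suffice]\label{T:universal}
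Consider any deterministic policy with finite cost $J$ and finite header length $\Len$. There is a digit policy, with plan and signatures drawn from the seed before time $0$, whose schedule has the same distribution as $\Theta$ and whose cost and header length satisfy
\[
J'\le J,\qquad \Len'\le\Len+cT,
\]
where $c$ is given by \eqref{E:c}.
\end{thm}
\begin{proof}
Fix $z$ and the plan $\pi_z$. Let $\mathcal B\subseteq\R_+^{K+1}$ consist of the vectors that dominate $(D,\varrho_1,\dots,\varrho_K)$ entrywise for some choice of signatures. This set is upward closed, and it is convex by Lemma~\ref{L:digit}. It is closed because, by \eqref{E:quadr}, a bound on $\sum_k\varrho_k$ bounds each of the finitely many signatures in use.

By \eqref{E:lagr}, \eqref{E:compare} and Lemma~\ref{L:sep}, the vector $(D_z,\chi_1,\dots,\chi_K)$ belongs to $\mathcal B$. Hence some signatures give $D\le D_z$ and $\varrho_k\le\chi_k$ for all $k$.

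Let the seed contain an independent copy of $Z$, and run the corresponding digit policy. Its schedule has the distribution of $\Theta$, so $J'\le J$ by Proposition~\ref{P:reduce}. Since $\E\chi_k=1$, Jensen's inequality shows that the last term of \eqref{E:length} has nonpositive mean. By \eqref{E:hdigits},
\[
\Len'\le\Len+T\big(c_0+\log M+\tfrac32p\big).
\]
Finally, $7\cdot2^{3/2}<20$, so $c_0+\log M+\frac32p\le c$.
\end{proof}

\subsection{Quantizer Selection Policy}

Theorem~\ref{T:universal} starts from a given policy. To compute a good one, let each header bit have a price $\mu>0$. Let $J_\mu^*$ be the infimum of $J+\mu\Len$ over all policies, deterministic or not.

\begin{thm}[Near-optimal quantizer selection]\label{T:milp}
Let $\alpha=\mu/(4\ln2)$ and
\begin{equation}\label{E:V}
V=J_0-\alpha K+\min_\pi\Big\{\sum_t\lambda_{\theta_t}+\mu|\pi|+\mathcal C_\alpha(\pi)\Big\}.
\end{equation}
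Then
\[
V-\mu T\big(\log M+\tfrac32p\big)\le J_\mu^*\le V+\mu c_0T .
\]
A minimizing plan, with the signatures of Lemma~\ref{L:digit}, gives a policy with a fixed schedule and $J+\mu\Len\le J_\mu^*+\mu cT$.
\end{thm}
\begin{proof}
We first show that the minimum exists. A digit with $v_j\beta_k(T)\le\mu$ can be removed from the header without increasing the objective, and the packets hold at most $T\max_i\ell_i$ digits. Replacing a sent digit by a more significant unsent digit of the same coordinate does not increase the objective either. Hence only finitely many digits, and finitely many plans, need to be considered.

Since $\ln y\le y-1$, we have $\frac\mu2\log\frac{1+\varrho_k}{2}\le\alpha(\varrho_k-1)$. For the stated policy, Proposition~\ref{P:reduce} and Lemma~\ref{L:digit} therefore give
\[
J+\mu\Len\le J_0+\sum_t\lambda_{\theta_t}+\mu|\pi|+\Big(D+\alpha\sum_k\varrho_k\Big)-\alpha K+\mu c_0T=V+\mu c_0T .
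\]

For the lower bound it suffices to consider deterministic policies, because $J+\mu\Len$ is an average over the seed. Evaluate the objective in \eqref{E:V} at $\pi_z$ and average over $z$. By \eqref{E:compare}, $\E\,\mathcal C_\alpha(\pi_Z)\le D+\alpha K$. Together with \eqref{E:hdigits}, this gives $V\le J+\mu\Len+\mu T(\log M+\frac32p)$. The last claim follows from $c_0+\log M+\frac32p\le c$.
\end{proof}

The minimization in \eqref{E:V} is a mixed-integer linear program in finitely many binary variables. Let $\theta_s^i$ indicate that quantizer $i$ is used at time $s$. For $s\ge s(k)$, let $y_{kj}^{si}$ indicate that this packet carries digit $(k,j)$, and let $y^0_{kj}$ indicate that the header carries it. Write $u_{kj}(a)=v_j(\beta_k(T)-\beta_k(a))$ for the value of delivering the digit at time $a$. Up to an additive constant, the program is
\begin{align*}
\min\quad&\sum_{s,i}\lambda_i\theta_s^i+\sum_{k,j}\big(\mu-u_{kj}(s(k)+d_1)\big)y_{kj}^0-\sum_{k,j,s,i}u_{kj}(s+d_i)\,y_{kj}^{si}\\
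\text{s.t.}\quad&\sum_i\theta_s^i=1,\qquad y_{kj}^0+\sum_{s,i}y_{kj}^{si}\le1,\qquad\sum_{k,j}y_{kj}^{si}\le\ell_i\theta_s^i .
\end{align*}

\subsection{Discussion and Remarks}

The waiting costs are computed offline by a second Riccati recursion. For $k_{t-1}<k\le k_t$, let $\psi_k=\Psi_t\bfe_k$. By \eqref{E:structure}, and with $\Psi_{-1}=0$,
\[
\Psi_tg=A\Psi_{t-1}g+\sum_{k_{t-1}<k\le k_t}\psi_kg_k .
\]
Thus \eqref{E:gamma} is a deterministic linear-quadratic problem of order $n$. Given $a\le T$, start from $S=0$. For $t=a-1,\dots,0$, first replace $S$ by $L_t\T G_tL_t+A\T SA$. Then, for $k=k_t,\dots,k_{t-1}+1$, set
\begin{equation}\label{E:riccati}
\beta_k(a)=\psi_k\T S\psi_k,\qquad S\leftarrow S-\frac{S\psi_k\psi_k\T S}{\alpha_k+\beta_k(a)} .
\end{equation}
For $k>k_{a-1}$ we have $\beta_k(a)=0$.

\begin{rem}
The signatures $g_{kj}=\bfe_k$ give $r_k=w_k$, which is innovation quantization. This is the limit $\alpha\to\infty$, in which \eqref{E:riccati} becomes a Lyapunov recursion and $\beta_k(T)-\beta_k(a)$ tends to $\sum_{t\ge a}\|F_t\bfe_k\|^2$. Sums of this form are the delay weights in \cite{MT19}. Error feedback replaces them by Riccati weights.
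\end{rem}

\begin{rem}
The guarantees are additive, so they say little when the packets have only a few bits per output. The header is bounded in expectation and on average over time. We do not determine the exact optimum, and we do not know whether the term $\log\sqrt n$ is necessary. We also make no claim that the program \eqref{E:V} can be solved in polynomial time for general menus.
\end{rem}

\section{Special Cases}\label{S:special}

In two cases the header needs no link of its own and the gap does not depend on $M$. In both, several packets may be sent in one step. The arguments of Section~\ref{S:delay} allow this, since they use only the sending times, the arrival times and the sizes or entropies of the packets.

\subsection{Prescribed Schedule}

Suppose that a finite family of packets is prescribed, with arbitrary deterministic sizes, sending times and delays. There are no prices and no header link. Let $\sigma(t)$ now be the latest sending time among the packets that have arrived by time $t$, or $-1$ if there are none. Define $k_t$, $\Psi_t$, $J_0$ and $\mathcal C_\alpha$ from this $\sigma$. Equation \eqref{E:structure} and both appendices apply unchanged, since $\sigma$ is nondecreasing and the controller's information is a function of $w^{k_t}$ and $\omega$. Put
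\[
\underline D=\sup_{\alpha>0}\Big\{\min_{\pi:\,|\pi|=0}\mathcal C_\alpha(\pi)-\alpha K\Big\}.
\]
For each scalar $\alpha$, the inner minimum is a linear assignment problem.

\begin{thm}\label{T:fixed}
Every policy for the prescribed packets has $J\ge J_0+\underline D$. A mixture of digit policies achieves $J\le J_0+\underline D$ with the same sending and arrival times, if variable-length suffixes of total expected length at most $c_0T$ are appended to the packets.
\end{thm}
\begin{proof}
Fix the seed. Then $Z$ is constant, so $\kappa_k=0$ and $\chi_k=1$. Proposition~\ref{P:plan} gives a plan with $|\pi|=0$ and $\mathcal C_\alpha(\pi)\le D+\alpha K$ for all $\alpha$. This proves the lower bound, and shows that $\underline D<\infty$.

As in Theorem~\ref{T:milp}, it suffices to consider the finitely many plans that send an initial segment of the digits of each coordinate. For each such plan, the vectors in $\R_+^2$ that dominate $(D,\sum_k\varrho_k)$ for some signatures form a closed convex set with recession cone $\R^2_+$. The convex hull of finitely many closed convex sets with a common recession cone is closed \cite[Corollary~9.8.1]{R70}. By \eqref{E:lagr} and Lemma~\ref{L:sep}, this hull contains $(\underline D,K)$. Hence some mixture has mean excess at most $\underline D$ and $\E\sum_k\varrho_k\le K$. By \eqref{E:length} and Jensen's inequality, $\Len\le c_0T$.

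The controller \eqref{E:controller} needs the header of time $s$ only from the first time $t$ with $\sigma(t)\ge s$. Append that header to a packet that is sent at $\sigma(t)$ and arrives by $t$. If there is no such $t$, omit it.
\end{proof}

For parallel links with fixed positive rates, all the extra bits can thus be placed on the fastest link. They average at most $c_0$ per step, however many links there are.

\subsection{Links Priced per Bit}

Now suppose that there are $M$ links, with delays $d_1<\dots<d_M$ and prices per bit $\mu_1\ge\dots\ge\mu_M>0$. At each step the sensor sends on each link a word of a prefix-free code, which may depend on the link, the time and the seed. Let $J^*$ be the infimum of the control cost plus the expected price of all bits. We return to $\sigma(t)=\max\{t-d_1,-1\}$. The option of not sending is represented by $\mu_{M+1}=0$ and $d_{M+1}=\infty$.

\begin{thm}\label{T:tariff}
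Let $\alpha=\mu_1/(4\ln2)$ and
\begin{equation}\label{E:index}
V=J_0-\alpha K+\sum_{k=1}^K\sum_{j\ge1}\ \min_{1\le i\le M+1}\big\{\mu_i+v_j\,\beta_k(s(k)+d_i)\big\}.
\end{equation}
Then $V\le J^*\le V+\mu_1c_0T$. The upper bound is met by the digit policy that sends the headers on link $1$, sends digit $(k,j)$ at time $s(k)$ on a link attaining the minimum, and uses the signatures of Lemma~\ref{L:digit}.
\end{thm}
\begin{proof}
Since $v_j\to0$ and $\mu_M>0$, this policy sends finitely many digits. Its cost is bounded as in Theorem~\ref{T:milp}, with $\mu=\mu_1$.

For the lower bound, take a deterministic policy of finite cost, and let $\bar R_i$ be the expected total length sent on link $i$. Treat its words as packets. They have finite entropy and fixed arrival times, so Lemmas~\ref{L:cut} and~\ref{L:compare} apply without conditioning, with $\kappa_k=0$ and $\chi_k=1$. Put $n_{k0}=0$ and
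\[
n_{ki}=\big\lfloor\iota_k\big(\min\{s(k)+d_{i+1}-1,\,T-1\}\big)\big\rfloor,\qquad i=1,\dots,M .
\]
A word that is sent no earlier than $s(k)$ and arrives before $s(k)+d_{i+1}$ uses one of the links $1,\dots,i$. Lemma~\ref{L:cut} and Fact~1 therefore give $\sum_kn_{ki}\le\bar R_1+\dots+\bar R_i$.

Consider the plan that sends the digits $(k,j)$ with $n_{k,i-1}<j\le n_{ki}$ on link $i$ at time $s(k)$. Its price is
\[
\sum_{i=1}^M(\mu_i-\mu_{i+1})\sum_kn_{ki}\le\sum_{i=1}^M\mu_i\bar R_i .
\]
If $k\le k_t$, then $s(k)+d_i\le t<s(k)+d_{i+1}$ for some $i$. By time $t$ the first $n_{ki}\ge\lfloor\iota_k(t)\rfloor$ digits have arrived. Lemma~\ref{L:compare} gives $\mathcal C_\alpha(\pi)\le D+\alpha K$. The double sum in \eqref{E:index} is at most the price of this plan plus $\mathcal C_\alpha(\pi)$. Hence $V\le J_0+D+\sum_i\mu_i\bar R_i$.
\end{proof}

Each digit thus chooses its own link. Since $v_j$ decreases in $j$, the choice can be made monotone: the leading digits of a sample travel fastest and the last ones are dropped.

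\section{An Example}\label{S:example}

Let $T=3$ and $p=1$. A slow packet of $\ell$ bits is sent at time $0$ and arrives at time $2$. A fast packet of $2\ell$ bits is sent at time $1$ and arrives at once. Take $F_0=0$ and
\[
F_1w=\big(2^\ell(w_1+w_2),\,0\big)\T,\qquad F_2w=\big(2^\ell w_1,\,4^\ell w_2\big)\T .
\]
These matrices arise from a time-varying plant with state $(w,y_t)$, where $w\in\R^3$ is constant, $y_0=0$, $y_{t+1}=U_t+\sqrt2F_tw$ and $Y_t=w_{t+1}$, and the cost is $\sum_t(\|U_t\|^2+\|y_{t+1}\|^2)$.

\emph{Innovation quantization.} If the fast packet is a function of $w_2$ alone, then $D\ge4^\ell$, whatever the packet sizes.

\emph{Gaussian observations.} Replace the fast packet by a linear observation of $(w_1,w_2)$, and the slow one by a linear observation of $w_1$, in independent Gaussian noises. Allow each observation, given the earlier arrivals, an information of $x\ge0$ bits more than the size of its packet.

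Let $s_1$ and $s_2$ be the posterior variances of $w_1$ at times $1$ and $2$. The posterior regression of $w_2$ on $w_1$ has the same slope $g$ and the same residual variance $\delta$ at both times. The information constraints give $s_1\delta\ge4^{-2\ell-x}$ and $s_2\delta\ge4^{-3\ell-2x}$. Since $(1+g)^2+g^2\ge\frac12$,
\[
D\ge4^\ell(1+g)^2s_1+4^{2\ell}(g^2s_2+\delta)\ge\frac{4^{-\ell-2x}}{2\delta}+4^{2\ell}\delta\ge2^{\ell-2x}.
\]
A bounded excess therefore requires $x\ge\ell/2-O(1)$.

\emph{Digit policy.} Put the first $\ell$ digits of $r_1$ in the slow packet, with signature $\bfe_1-\bfe_2$. Put the first $2\ell$ digits of $r_2$ in the fast packet. Give every digit $(k,j)$ outside the slow packet the signature $\bfe_k$. Since $F_1(\bfe_1-\bfe_2)=0$, the digits in transit cost nothing at time $1$. By \eqref{E:quadr},
\[
D=\frac{3+4^{-\ell}}{16n}\le\frac14,\qquad\varrho_k\le1 .
\]
The two headers that are needed add at most $2c_0$ bits, in expectation, to the fast packet, for every $\ell$. Here $r_2=w_2+\sum_{j\le\ell}\epsilon_{1j}$. The fast packet describes the new innovation plus the \emph{quantized} content of the packet that it overtakes.

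\section{Conclusions}\label{S:concl}

We have studied finite-horizon LQG control with priced quantizers and known delays, without restricting the encoder, the selector or the controller. Up to a variable-length header of $O(p\log(2n)+\log M)$ bits per step on average, delivered with the smallest delay, an offline schedule and a digit policy are optimal. The controller uses the classical Riccati gain, a second Riccati recursion gives the cost of delaying each digit, and a linear program with binary variables assigns the digits to packets.

The construction relies on the sensor knowing when each packet will arrive. Random delays that are unknown to the sensor, and headers of fixed length, remain open.

\appendix

\section{Proof of Proposition~\ref{P:reduce}}\label{A:reduce}

Since $J<\infty$ and $R\succ0$, all inputs and states are square integrable. The noise $W_t$ is independent of $(X_t,U_t)$, so
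\[
\E\big[X_t\T Q_1X_t+U_t\T RU_t+X_{t+1}\T P_{t+1}X_{t+1}\big]=\E X_t\T P_tX_t+\tr(P_{t+1}\mathcal W)+\E\|G_t^{1/2}(U_t+L_tX_t)\|^2 .
\]
Write $X_t=\varphi_t+\Psi_tw+\tilde X_t$, where $\tilde X_t=X_t^o-\Psi_tw$. The vector $\tilde X_t$ has mean zero and is independent of $(w^{k_t},\omega)$, while $U_t$, $\varphi_t$ and $\Psi_tw$ are functions of $(w^{k_t},\omega)$. The cross term therefore vanishes. Summing over $t$ gives \eqref{E:reduce} with
\[
J_0=\E X_0\T P_0X_0+\sum_t\tr(P_{t+1}\mathcal W)+\sum_t\E\|G_t^{1/2}L_t\tilde X_t\|^2 ,
\]
which does not depend on the policy. \qed

\section{Proof of Lemma~\ref{L:pivot}}\label{A:pivot}

Let $\mathcal R_t\subseteq\R^K$ be the row space of $\Psi_t$. It contains the rows of $F_t$. By \eqref{E:structure},
\begin{equation}\label{E:spaces}
\dim\mathcal R_t\le n,\qquad\mathcal R_t\subseteq\operatorname{span}\{\bfe_i:i\le k_t\},\qquad\mathcal R_{t+1}\subseteq\mathcal R_t\oplus\operatorname{span}\{\bfe_i:i>k_t\}.
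\end{equation}
These are the only properties of the plant that we use.

\emph{Step 1: Reduction to a matrix inequality.}
In \emph{stage} $t$, move continuously from $\Omega_{t-1}$ to $\Omega_t$ by adding the rows of $F_t$ one at a time. On each piece of this path, $\dot\Omega=ff\T$ for a constant vector $f\in\mathcal R_t$. Write $\Omega=\Lambda\T\Lambda$, where $\Lambda$ is lower triangular with positive diagonal. This factor is smooth on each piece. Denote its rows by $l_k\T$, and put
\[
h=\Lambda^{-\top}f,\qquad\Gamma=\dot\Lambda\Lambda^{-1}.
\]
Differentiating $\Omega=\Lambda\T\Lambda$ shows that
\begin{equation}\label{E:Gamma}
\Gamma\text{ is lower triangular},\qquad\Gamma+\Gamma\T=hh\T .
\end{equation}
During stage $t$, both $\Omega$ and $\Lambda$ are block diagonal, with a leading block of size $k_t$ and a diagonal remainder. In particular, $h_k=0$ for $k>k_t$.

Since $\gamma_k=\Lambda_{kk}^2$, we have $\dot\gamma_k=h_k^2\gamma_k$. The vector $l_k/\Lambda_{kk}$ is admissible in \eqref{E:delta}, so
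\[
\dot\gamma_k\,\delta_k(\Sigma_t)\le h_k^2\,l_k\T\Sigma_tl_k .
\]
Let $\mathcal E_t$ be the integral of $\sum_kh_k^2\,l_kl_k\T$ over stages $0,\dots,t$. Set $\mathcal E_{-1}=0$ and $\Sigma_T=0$. The left side of \eqref{E:pivot} is at most
\[
\sum_t\tr\big(\Sigma_t(\mathcal E_t-\mathcal E_{t-1})\big)=\sum_t\tr\big((\Sigma_t-\Sigma_{t+1})\mathcal E_t\big).
\]
The bracket on the right side of \eqref{E:pivot} equals $\sum_t\tr((\Sigma_t-\Sigma_{t+1})\Omega_t)$. As $\Sigma_t-\Sigma_{t+1}\succeq0$, it suffices to prove that
\begin{equation}\label{E:goal}
\mathcal E_t\preceq4n\,\Omega_t .
\end{equation}

\emph{Step 2: The potential.}
Fix $x\in\R^K$ and let $y=\Lambda x$. Then $x\T\Omega x=\|y\|^2$, and $x\T\mathcal E_tx$ is the integral of $\sum_kh_k^2y_k^2$. During stage $t$, let $\Pi$ be the orthogonal projector onto $\Lambda^{-\top}\mathcal R_t$, and define
\[
m_k=\sum_{i\le k}y_i^2,\qquad\rho_k=\sum_{i\le k}\Pi_{ii},\qquad
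\mathcal Q=\sum_{k\le k_t}\Big(n-\frac{\rho_{k-1}+\rho_k}{2}\Big)y_k^2 ,
\]
with $m_0=\rho_0=0$. Since $0\le\rho_k\le\tr\Pi\le n$, we have $0\le\mathcal Q\le n\,x\T\Omega x$. We will show that $\dot{\mathcal Q}\ge\frac14\sum_kh_k^2y_k^2$ within each stage, and that $\mathcal Q$ does not decrease between stages. Integration then gives \eqref{E:goal}. If $\mathcal R_t=\{0\}$, nothing moves during stage $t$, so in Steps 3--5 we assume $\mathcal R_t\ne\{0\}$.

\emph{Step 3: The sums $m_k$ increase.}
We have $\dot y=\Gamma y$. By \eqref{E:Gamma},
\[
\dot m_k=2\sum_{i,j\le k}y_i\Gamma_{ij}y_j=\Big(\sum_{i\le k}h_iy_i\Big)^2 .
\]
The inequality $a^2+b^2\ge\frac12(a-b)^2$ gives
\begin{equation}\label{E:mflux}
\tfrac12(\dot m_{k-1}+\dot m_k)\ge\tfrac14h_k^2y_k^2 .
\end{equation}

\emph{Step 4: The sums $\rho_k$ decrease.}
Let the columns of a constant matrix $\Upsilon$ form a basis of $\mathcal R_t$, and write $f=\Upsilon z$. Let $\Phi=\Lambda^{-\top}\Upsilon$ have rows $\phi_k\T$, and put $\mathcal G_k=\sum_{i>k}\phi_i\phi_i\T$. Then
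\[
h=\Phi z,\qquad\dot\Phi=-\Gamma\T\Phi,\qquad\Pi=\Phi\mathcal G_0^{-1}\Phi\T,\qquad\rho_k=\dim\mathcal R_t-\tr(\mathcal G_0^{-1}\mathcal G_k).
\]
Since $\dot\phi_i=-\sum_{j\ge i}\Gamma_{ji}\phi_j$, equation \eqref{E:Gamma} gives
\[
\dot{\mathcal G}_k=-\sum_{i,j>k}h_ih_j\,\phi_i\phi_j\T=-\mathcal G_kzz\T\mathcal G_k .
\]
The numbers $\rho_k$ do not depend on the basis, so we may choose $\Upsilon$ such that $\mathcal G_0=I$ at the instant under consideration. At that instant, $\Pi_{kk}=\|\phi_k\|^2$ and
\[
-\dot\rho_k=z\T(\mathcal G_k-\mathcal G_k^2)z .
\]
Let $\mathcal G=\frac12(\mathcal G_{k-1}+\mathcal G_k)$. The matrices $\mathcal G_{k-1}$ and $\mathcal G_k$ equal $\mathcal G\pm\frac12\phi_k\phi_k\T$, and $\phi_k\T z=h_k$. Hence
\[
-\tfrac12(\dot\rho_{k-1}+\dot\rho_k)=z\T(\mathcal G-\mathcal G^2)z-\tfrac14\Pi_{kk}h_k^2 .
\]
Both $\mathcal G$ and $I-\mathcal G$ dominate $\frac12\phi_k\phi_k\T$. Using the identity
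\[
\mathcal G-\mathcal G^2=(I-\mathcal G)\mathcal G(I-\mathcal G)+\mathcal G(I-\mathcal G)\mathcal G,
\]
we obtain
\[
z\T(\mathcal G-\mathcal G^2)z\ge\tfrac12\big(\phi_k\T(I-\mathcal G)z\big)^2+\tfrac12\big(\phi_k\T\mathcal Gz\big)^2\ge\tfrac14h_k^2 .
\]
Therefore
\begin{equation}\label{E:rflux}
-\tfrac12(\dot\rho_{k-1}+\dot\rho_k)\ge\tfrac14(1-\Pi_{kk})h_k^2 .
\end{equation}

\emph{Step 5: Growth within a stage.}
Differentiate $\mathcal Q$ and sum by parts, using $y_k^2=m_k-m_{k-1}$ and $\Pi_{kk}=\rho_k-\rho_{k-1}$. This gives
\[
\dot{\mathcal Q}=-\sum_{k\le k_t}\frac{\dot\rho_{k-1}+\dot\rho_k}{2}\,y_k^2+\sum_{k\le k_t}\Pi_{kk}\frac{\dot m_{k-1}+\dot m_k}{2}+(n-\rho_{k_t})\dot m_{k_t}.
\]
The last term is nonnegative. By \eqref{E:rflux} and \eqref{E:mflux},
\[
\dot{\mathcal Q}\ge\frac14\sum_{k\le k_t}\big[(1-\Pi_{kk})+\Pi_{kk}\big]h_k^2y_k^2=\frac14\sum_kh_k^2y_k^2 .
\]

\emph{Step 6: Change of stage.}
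On passing from stage $t$ to stage $t+1$, the matrix $\Lambda$ and the vector $y$ do not change. By \eqref{E:spaces} and the block structure of $\Lambda$,
\[
\Lambda^{-\top}\mathcal R_{t+1}\subseteq\Lambda^{-\top}\mathcal R_t\oplus\operatorname{span}\{\bfe_i:i>k_t\},
\]
and this sum is orthogonal. The new projector is thus dominated by the old one plus $\sum_{i>k_t}\bfe_i\bfe_i\T$. Consequently $\Pi_{ii}$ does not increase for $i\le k_t$, and the existing terms of $\mathcal Q$ do not decrease. The new terms, with $k_t<k\le k_{t+1}$, are nonnegative. This proves \eqref{E:goal}, and with it the lemma. \qed

\end{document}
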